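\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\diag{\mathop{\rm diag}}
\def\E{\mathbb{E}}

\title{Optimal ordering and interval length for the collocation of the Newton basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $n+1$ equidistant nodes in increasing order, the $\infty$-norm condition number of the collocation matrix of the monic Newton basis is known to grow at least like $3^n$, and this rate is attained on intervals of length 3. We minimize the growth rate with respect to the ordering of the nodes as well as the length. The optimal length becomes $2e$ and the optimal rate is $1.158\ldots$, given in closed form. For each fixed length we find the least possible rate. Every Leja ordering attains it, and no basis of monic polynomials of degrees $0,\dots,n$ has a smaller one. The minimum condition number is determined up to a constant factor among these monic bases, and up to a factor of order $n$ among Newton bases. For arbitrary distinct real nodes, a Leja ordering, with the length for which the $n$-th divided difference has norm one, is shown to be optimal up to a factor polynomial in $n$ and in the ratio between the largest and the smallest distance of the nodes.
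\end{abstract}

\section{Introduction}
\label{intro}
The divided differences of a function at $n+1$ nodes solve a lower triangular system, whose matrix $L$ collects the values of the monic Newton basis at the nodes. Two choices affect $L$ without changing the interpolation problem: the ordering of the nodes and, through an affine change of variable, the length $\ell$ of the interval. Carnicer, Khiar and Pe\~na \cite{CKP} studied the second choice for equidistant nodes in increasing order. They found the limit of $\kappa_\infty(L)^{1/n}$ for each $\ell$ and proved that its least value is 3, attained at $\ell=3$. In this paper both choices are optimized for equidistant nodes. We prove that the best length is then $2e$ and that the rate 3 drops to
\begin{equation}\label{rho}
\rho_*:=\frac e2\,(1+t_*)\,e^{-t_*}\approx1.1581,\qquad t_*:=\sqrt{1-4e^{-2}}\approx0.6772.
\end{equation}
This rate is reached by every Leja ordering. It cannot be lowered by another ordering, another length or another basis of monic polynomials of degrees $0,\dots,n$. The value $2e$ comes from a rule for choosing the length which applies to any set of real nodes, with a loss polynomial in $n$ and in the ratio between the largest and the smallest distance of the nodes.

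The importance of the ordering has long been recognized. Reichel \cite{Reichel} proved subexponential conditioning of the Newton form at Leja points of suitable compact sets and proposed the Leja ordering for given nodes. Scaling to logarithmic capacity one, which for an interval means length 4, is recommended in \cite{Reichel,TalEzer}. A condition number for the evaluation of the Newton formula on the whole interval was introduced in \cite{CKPjat}. At equidistant nodes it equals $3^n$ for the increasing ordering, it is reduced by the central ordering \cite{CKPcentral}, and it is at most $7\cdot2^n$ for the inverse central ordering \cite{CKPinverse}. Its exponential growth for monotone orderings of general nodes was proved in \cite{Camargo} and, on the circle, in \cite{Toan}. That condition number does not depend on the length and is bounded below by the Lebesgue constant, whereas $\kappa_\infty(L)$ involves only values at the nodes. As far as we know, the joint minimization of $\kappa_\infty(L)$ has not been treated before. Two of our tools come from other problems: the bound of Andrievskii and Nazarov \cite{AN} for Lagrange polynomials at Leja points, sharpened by Pouchol \cite{Pouchol}, and the random pivoting of Shah and Urschel \cite{SU}. The asymptotic theory of extremal polynomials on equidistant grids goes back to Rakhmanov \cite{Rakhmanov}, but we shall need only the classical recurrence of the discrete Chebyshev polynomials.

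Section \ref{sec:2} contains the notations and some lower bounds valid for all orderings. Section \ref{sec:3} deals with the normalized Newton basis for a Leja ordering. In Section \ref{sec:4}, we estimate $\kappa_\infty(L)$ for arbitrary real nodes, derive the rule for the length and give numerical examples. Section \ref{sec:5} is devoted to equidistant nodes. It contains the main result, Theorem \ref{main}, and a comparison with the increasing ordering.

\section{Notations and auxiliary results}
\label{sec:2}
Let $X$ be a set of $N:=n+1\geq2$ distinct real nodes and let $[a,b]$ be the smallest interval containing $X$. We denote by $\ell:=b-a$ its length, by $h$ the smallest distance between two nodes and by $R:=\ell/h$ the \emph{mesh ratio}. As usual, $\kappa_\infty(A):=\|A\|_\infty\|A^{-1}\|_\infty$.

Each ordering $x_0,\dots,x_n$ of $X$ determines a Newton basis and its collocation matrix,
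$$
\omega_k(x):=\prod_{j<k}(x-x_j),\qquad L:=(\omega_k(x_i))_{0\leq i,k\leq n}.
$$
The $k$-th row of $L^{-1}$ represents the divided difference
$$
d_kf=\sum_{j=0}^k\frac{f(x_j)}{\omega_{k+1}'(x_j)},\qquad \|d_k\|:=\sum_{j=0}^k\frac1{|\omega_{k+1}'(x_j)|},
$$
which takes the value 1 on every monic polynomial of degree $k$. Writing $m_k:=\max_{x\in X}|\omega_k(x)|$, we have
\begin{equation}\label{norms}
\|L\|_\infty\leq\sum_{k=0}^nm_k,\qquad \|L^{-1}\|_\infty=\max_{0\leq k\leq n}\|d_k\|.
\end{equation}
The number $\delta:=\|d_n\|$ is the same for all orderings. We speak of a \emph{Leja ordering} if $|\omega_k(x_k)|=m_k$ for $k=0,\dots,n$. The first node is arbitrary, and ties may be broken in any way.

By a \emph{monic basis} we mean polynomials $q_0,\dots,q_n$ such that $q_k$ is monic of degree $k$. Its collocation matrix will be denoted by $M:=(q_k(x_i))_{0\leq i,k\leq n}$. All Newton bases are monic bases. Another example is the basis $p_0,\dots,p_n$ of monic orthogonal polynomials for
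$$
\langle f,g\rangle:=\frac1N\sum_{x\in X}f(x)g(x).
$$
Let $\tau_k:=\langle p_k,p_k\rangle^{1/2}$. Then $\tau_0=1$, and $\langle q,q\rangle\geq\tau_k^2$ for every monic polynomial $q$ of degree $k$. In particular, $m_k\geq\tau_k$.

To change the length by a factor $s>0$, we replace $X$ by $sX$ and $q_k(x)$ by $s^kq_k(x/s)$. This operation preserves Newton bases, Leja orderings and $R$, and it transforms
\begin{equation}\label{scaling}
M\mapsto M\diag(1,s,\dots,s^n),\qquad \tau_k\mapsto s^k\tau_k,\qquad\delta\mapsto s^{-n}\delta.
\end{equation}
So there is exactly one length for which $\delta=1$. We call it the \emph{balanced length},
\begin{equation}\label{balanced}
\ell^*:=\ell\,\delta^{1/n},
\end{equation}
and we write $X^*$, $M^*$, $L^*$ for the nodes and matrices rescaled to this length.

\begin{proposition}\label{lower}
For every monic basis,
$$
\|M\|_\infty\geq\Big(\sum_{k=0}^n\tau_k^2\Big)^{1/2},\qquad\|M^{-1}\|_\infty\geq\max(1,\delta),\qquad\kappa_\infty(M)\geq\|M^*\|_\infty.
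$$
\end{proposition}
\begin{proof}
We have $\|M\|_\infty^2\geq\max_i\sum_kq_k(x_i)^2\geq\sum_k\langle q_k,q_k\rangle\geq\sum_k\tau_k^2$. The matrix $M^{-1}$ maps $(1,\dots,1)^T$ to $(1,0,\dots,0)^T$. Its last row gives the leading coefficient of the interpolant, and so it represents $d_n$. This proves the second inequality. The third one follows, because (\ref{scaling}) with $s=\delta^{1/n}$ gives $\|M^*\|_\infty\leq\max(1,\delta)\|M\|_\infty$.
\end{proof}

The next lemma shows that $\delta$ also controls the intermediate degrees. Its proof rounds a distribution of zeros to integer multiplicities, a familiar device in potential theory.

\begin{lemma}\label{rounding}
For every ordering, $m_k\geq(R\delta)^{-k/n}$, $k=0,\dots,n$.
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. For $k\geq1$, let $z_1<\dots<z_k$ be the zeros of $\omega_k$. Choose $\varepsilon_0,\dots,\varepsilon_k\in(-1/2,1/2]$ so that each $in/k+\varepsilon_i$ is an integer. Then $\varepsilon_0=\varepsilon_k=0$, and the numbers $\nu_i:=n/k+\varepsilon_i-\varepsilon_{i-1}$ are positive integers with sum $n$. The monic polynomial $Q(x):=\prod_{i=1}^k(x-z_i)^{\nu_i}$ has degree $n$ and vanishes at $z_1,\dots,z_k$.

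Let $x$ be any other node. The numbers $y_i:=\log|x-z_i|$ lie in $[\log h,\log\ell]$ and form a decreasing sequence followed by an increasing one. Hence $\sum_i|y_i-y_{i+1}|\leq2\log R$, and summation by parts gives
$$
\log|Q(x)|-\frac nk\log|\omega_k(x)|=\sum_{i=1}^{k-1}\varepsilon_i(y_i-y_{i+1})\leq\log R.
$$
Thus $|Q|\leq R\,m_k^{n/k}$ on $X$, and $1=d_nQ\leq\delta R\,m_k^{n/k}$.
\end{proof}

\section{Conditioning of the normalized Newton basis}
\label{sec:3}
The normalized Newton basis $\omega_k/\omega_k(x_k)$, $k=0,\dots,n$, has a collocation matrix $\tilde L$ which is independent of the length. The entries of $\tilde L^{-1}$ are $\omega_k(x_k)/\omega_{k+1}'(x_j)$, $j\leq k$. For $j<k$ they are, up to sign, values of Lagrange polynomials.

The following bound is a version of the key lemma of \cite{AN}, where the power of $R$ is $9/8$. A smaller power, approximately $0.63$, is obtained in \cite{Pouchol}. The power 1 is enough for us and has a short proof. The idea of taking a geometric mean over two points is that of \cite{AN}.

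\begin{lemma}\label{key}
For a Leja ordering, all entries of $\tilde L^{-1}$ have absolute value at most $4R$.
\end{lemma}
\begin{proof}
The diagonal entries equal 1. Fix $j<n$ and translate the nodes so that $x_j=0$. For $j<k\leq n$, let $F_k(x):=|\omega_k(x)/\omega_k'(0)|$. The entry $(k,j)$ has absolute value $F_k(x_k)/|x_k|$. By the Leja property, $F_k$ attains its maximum over $X$ at $x_k$, and $F_{j+1}(x)\leq|x|$ on $X$. Moreover, $F_{k+1}(x)=F_k(x)|1-x/x_k|$.

Let $u$ be zero or the reciprocal of a positive node, and let $-v$ be zero or the reciprocal of a negative node, with $u+v>0$. We claim that
\begin{equation}\label{invariant}
G_k(u,v):=F_k(1/u)^{u/(u+v)}F_k(-1/v)^{v/(u+v)}\leq\frac4{h(u+v)^2},
\end{equation}
where a factor with exponent zero is omitted. By the weighted arithmetic-geometric mean inequality, $G_{j+1}(u,v)\leq2/(u+v)$. Since $u+v\leq2/h$, the claim holds for $k=j+1$.

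Assume (\ref{invariant}) for some $k<n$ and all such pairs $(u,v)$. By symmetry, we may suppose that $w:=1/x_k>0$. The same inequality of means gives
$$
G_{k+1}(u,v)\leq G_k(u,v)\,\frac{|u-w|+v+w}{u+v}.
$$
If $w\leq u$, the last fraction is 1 and the induction step is complete. If $w>u$, it equals $2r-1\leq r^2$, with $r:=(w+v)/(u+v)$. In this case $G_k(u,v)\leq G_k(w,v)$, because $F_k(1/w)$ is the maximum of $F_k$ on $X$ and $w/(w+v)\geq u/(u+v)$. Therefore
$$
G_{k+1}(u,v)\leq r^2G_k(w,v)\leq\frac4{h(u+v)^2},
$$
and the claim is proved. Taking $u=0$ or $v=0$, we get $F_k(x_k)\leq4x_k^2/h$, so that $F_k(x_k)/|x_k|\leq4R$.
\end{proof}

\begin{proposition}\label{leja}
For a Leja ordering, $\kappa_\infty(\tilde L)\leq4RN^2$ and
$$
m_k\|d_k\|\leq4RN,\qquad \tau_k\leq m_k\leq4RN\tau_k,\qquad k=0,\dots,n.
$$
\end{proposition}
\begin{proof}
The number $m_k\|d_k\|$ is the sum of the absolute values in the $k$-th row of $\tilde L^{-1}$, and the entries of $\tilde L$ have absolute value at most 1. So Lemma \ref{key} gives the first two bounds. It also gives
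$$
m_k=m_k\,d_kp_k\leq4R\sum_{x\in X}|p_k(x)|\leq4RN\tau_k,
$$
by the Cauchy--Schwarz inequality.
\end{proof}

For equidistant nodes $R=n$, and so $\kappa_\infty(\tilde L)\leq4n(n+1)^2$. In increasing order $\tilde L$ is the Pascal matrix, with $\kappa_\infty(\tilde L)=4^n$ and Skeel condition number $3^n$. The latter is the source of the bound $\kappa_\infty(L)\geq3^n$ in \cite{CKP}. This obstruction disappears with a Leja ordering. What remains to be measured is the cost of keeping the basis monic, that is, of using a single change of variable for all degrees.

\section{Condition number of the collocation matrix at arbitrary nodes}
\label{sec:4}
Let us introduce the quantity
$$
B(X):=\max(1,\delta)\Big(\sum_{k=0}^n\tau_k^2\Big)^{1/2},
$$
which depends only on the set of nodes. The next result compares it with the condition numbers and identifies the length which minimizes it.

\begin{theorem}\label{general}
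Let $X$ be a set of $N\geq2$ distinct real nodes with mesh ratio $R$. Let $L$ correspond to a Leja ordering and $M$ to any monic basis. Then
$$
\kappa_\infty(M)\geq B(X),\qquad\kappa_\infty(L)\leq16R^3N^{5/2}B(X).
$$
Moreover, $B(X^*)\leq B(X)$, with equality only if $\ell=\ell^*$. In particular,
\begin{equation}\label{rule}
\kappa_\infty(L^*)\leq16R^3N^{5/2}\,\kappa_\infty(M),
\end{equation}
whatever the length and the monic basis used for $M$.
\end{theorem}
\begin{proof}
The lower bound is contained in Proposition \ref{lower}. By (\ref{norms}) and Proposition \ref{leja},
$$
\|L\|_\infty\leq4RN\sum_{k=0}^n\tau_k\leq4RN^{3/2}\Big(\sum_{k=0}^n\tau_k^2\Big)^{1/2}.
$$
By Proposition \ref{leja} and Lemma \ref{rounding},
$$
\|d_k\|\leq4RN(R\delta)^{k/n}\leq4R^2N\max(1,\delta).
$$
The upper bound is the product of these two estimates. From (\ref{scaling}) we have $B(X^*)^2=\sum_k\delta^{2k/n}\tau_k^2$, which is less than $B(X)^2$ unless $\delta=1$. Finally, (\ref{rule}) follows from the upper bound applied to $X^*$.
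\end{proof}

The balanced length (\ref{balanced}) can be read off the barycentric weights $1/\omega_{n+1}'(x_j)$. For the extreme points of the Chebyshev polynomial of degree $n$ on $[-1,1]$, we have $\delta=2^{n-1}$ and $\ell^*=4\cdot2^{-1/n}$, in agreement with the capacity scaling. For equidistant nodes,
\begin{equation}\label{elln}
\delta=\frac1{n!}\Big(\frac{2n}\ell\Big)^n,\qquad\ell^*=\ell_n:=\frac{2n}{(n!)^{1/n}}=2e\Big(1-\frac{\log n}{2n}+O\Big(\frac1n\Big)\Big),
\end{equation}
by Stirling's formula.

A better polynomial factor, which does not involve $R$, is available if we only ask for the existence of a good ordering. We apply to the Vandermonde matrix the random row pivoting of Shah and Urschel \cite{SU}, which rests on the following result. Given a $k$-dimensional subspace $H$ of $\mathbb{R}^X$, take an $N\times k$ matrix whose columns are a basis of $H$. The determinantal measure of $H$ assigns to each $k$-subset of $X$ a probability proportional to the square of the corresponding minor. If $H\subset H'$, there are random sets $S\subset S'$ distributed according to the determinantal measures of $H$ and $H'$, respectively. This is Theorem 6.2 of \cite{Lyons} combined with Strassen's coupling theorem \cite{Strassen}.

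\begin{proposition}\label{random}
Every set of $N\geq 2$ distinct real nodes has an ordering such that
$$
\kappa_\infty(L)\leq N\Big(\sum_{k=0}^n\tau_k\Big)\Big(\delta^2+\sum_{k=0}^{n-1}\frac{\min(k+1,N-k)}{\tau_k^2}\Big)^{1/2}.
$$
\end{proposition}
\begin{proof}
Let $V(S)$ be the Vandermonde determinant of $S\subset X$, with $V(\emptyset)=1$, and let $Z_k:=\sum_{|S|=k}V(S)^2$. The Cauchy--Binet formula, applied to $(p_j(x))_{x\in X,\,j<k}$, gives $Z_k=\prod_{j<k}N\tau_j^2$. Consider the nested spaces of polynomials of degree less than $k$, restricted to $X$, for $k=1,\dots,N$. Joining the couplings of consecutive spaces into a Markov chain, we obtain a random ordering in which $\{x_0,\dots,x_{k-1}\}$ equals a given $k$-set $S$ with probability $V(S)^2/Z_k$.

Adding a node $x$ to $S$ multiplies $V(S)^2$ by $\prod_{y\in S}(x-y)^2$. Each $(k+1)$-set contains $k+1$ sets of size $k$, and each $k$-set is contained in $N-k$ sets of size $k+1$. Hence
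$$
\E\sum_{x\in X}\omega_k(x)^2=(k+1)\frac{Z_{k+1}}{Z_k},\qquad
\E\sum_{j=0}^k\frac1{\omega_{k+1}'(x_j)^2}=(N-k)\frac{Z_k}{Z_{k+1}}.
$$
Since $Z_{k+1}/Z_k=N\tau_k^2$, it follows that $\E m_k^2\leq N^2\tau_k^2$ and
$$
\E\|d_k\|^2\leq\frac{(k+1)(N-k)}{N\tau_k^2}\leq\frac{\min(k+1,N-k)}{\tau_k^2}.
$$
By (\ref{norms}) and Minkowski's inequality, $(\E\|L\|_\infty^2)^{1/2}\leq N\sum_k\tau_k$. We also have $\E\|L^{-1}\|_\infty^2\leq\delta^2+\sum_{k<n}\E\|d_k\|^2$. By the Cauchy--Schwarz inequality, the stated bound holds for $\E\kappa_\infty(L)$, and therefore for some ordering.
\end{proof}

Table \ref{table1} compares the increasing ordering on an interval of length 3 with a Leja ordering on an interval of length $\ell_n$. The Leja ordering starts at $a$ and takes the leftmost node in case of a tie. The gain is already visible for small degrees.

\begin{table}[ht]
\centering
\caption{$\kappa_\infty(L)$ at equidistant nodes. The second column is rounded from \cite{CKP}.}
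\label{table1}
\smallskip
\begin{tabular}{llll}
\hline\noalign{\smallskip}
$n$&increasing, $\ell=3$&Leja, $\ell=\ell_n$&$\ell_n$\\
\noalign{\smallskip}\hline\noalign{\smallskip}
3&32&8.29&3.302\\
4&101&12.6&3.614\\
5&303&14.8&3.839\\
9&$2.40\times10^4$&42.3&4.340\\
14&$5.91\times10^6$&96.3&4.631\\
19&$1.43\times10^9$&241&4.793\\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

\section{Asymptotic analysis of the condition number at equidistant nodes}
\label{sec:5}
In this section the nodes are equidistant, so that $h=\ell/n$ and $R=n$. We take $[a,b]=[-\ell/2,\ell/2]$. The letters $c$ and $C$ denote positive absolute constants, which may change from one occurrence to the next.

The $p_k$ are now the discrete Chebyshev polynomials (see Section 1.5.2 of \cite{Gautschi}). They satisfy $p_k(-x)=(-1)^kp_k(x)$ and $xp_k=p_{k+1}+\alpha_k^2p_{k-1}$, $k=1,\dots,n$, where $p_N$ vanishes on $X$ and
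\begin{equation}\label{alpha}
\alpha_k=\frac{\tau_k}{\tau_{k-1}}=\frac h4\sqrt{\frac{N^2-k^2}{1-1/(4k^2)}}.
\end{equation}
Setting $\alpha_N:=0$, a direct computation shows that, for $k=1,\dots,n$,
\begin{equation}\label{diff}
\alpha_k^2-\alpha_{k+1}^2=\frac{h^2}{16}\Big(2k+1+\frac{4N^2-1}{(2k-1)(2k+1)(2k+3)}\Big)>0.
\end{equation}
In particular, $\log\tau_k$ is a concave function of $k$.

Let us define
$$
\Phi(\ell):=\int_0^1\log^+\Big(\frac\ell4\sqrt{1-s^2}\Big)\,ds,
$$
where $\log^+:=\max(\log,0)$. This function is continuous and vanishes for $\ell\leq4$. For $\ell\geq4$, put $t=t(\ell):=\sqrt{1-16/\ell^2}$. Integration by parts gives $\Phi(\ell)=\int_0^ts^2(1-s^2)^{-1}ds$, whence
\begin{equation}\label{Phi}
e^{\Phi(\ell)}=\frac\ell4(1+t)e^{-t},\qquad\Phi'(\ell)=\frac t\ell.
\end{equation}
The constants in (\ref{rho}) are $t_*=t(2e)$ and $\rho_*=e^{\Phi(2e)}$. We shall measure the condition numbers against
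$$
\Theta_n:=n^{(1-t_*)/2}\rho_*^n,\qquad(1-t_*)/2\approx0.1614.
$$

\begin{lemma}\label{tau}
For fixed $\ell$, $(\max_k\tau_k)^{1/n}\to e^{\Phi(\ell)}$ as $n\to\infty$. For $\ell=\ell_n$ and large $n$, there is an index $k_*$, with $k_*/N\to t_*$, such that
\begin{align}
\tau_k&\leq Cn^{-1/2}\Theta_n\,e^{-c(k-k_*)^2/n},&&0\leq k\leq n,\label{t1}\\
\tau_k&\geq cn^{-1/2}\Theta_n,&&|k-k_*|\leq\sqrt n,\label{t2}\\
\tau_k&\geq c\,e^{c\min(k,n-k)},&&0\leq k\leq n-1,\label{t3}\\
\tau_k&\geq cn^2,&&n^{1/4}\leq k\leq n-5.\label{t4}
\end{align}
In particular, $\sum_k\tau_k\leq C\Theta_n$ for $\ell=\ell_n$.
\end{lemma}
\begin{proof}
Let $\lambda:=Nh$ and $\varphi(s):=\log(\frac\lambda4\sqrt{1-s^2})$. By (\ref{alpha}) and Wallis' product,
\begin{equation}\label{logtau}
0\leq\log\tau_k-\sum_{j=1}^k\varphi(j/N)\leq\frac12\log\frac\pi2.
\end{equation}
Since $\varphi$ decreases, the largest of these sums is the sum of all the positive terms. It differs from $N\Phi(\lambda)$ by at most $\log^+(\lambda/4)$. For fixed $\ell$ we have $\lambda\to\ell$, and the first assertion follows.

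Now let $\ell=\ell_n$. By (\ref{elln}) and (\ref{Phi}),
$$
\log\max_k\tau_k=N\Phi(\lambda)+O(1)=n\log\rho_*-\frac{t_*}2\log n+O(1)=\log(n^{-1/2}\Theta_n)+O(1).
$$
The function $\varphi$ is concave and vanishes at $s_0:=t(\lambda)$, which tends to $t_*\in(1/2,3/4)$. So, for large $n$, we have $|\varphi(s)|\geq c|s-s_0|$ on $[0,1)$ and $|\varphi(s)|\leq C|s-s_0|$ on $[0,3/4]$. The sum in (\ref{logtau}) is largest for $k_*:=\lfloor Ns_0\rfloor$. Adding the terms between $k$ and $k_*$, we obtain (\ref{t1}) and (\ref{t2}).

Since $\delta=1$, we have $1=d_np_n\leq\max_X|p_n|\leq\sqrt N\tau_n$. By (\ref{alpha}), $\alpha_k\leq Cn^{-1/2}$ for $n-4\leq k\leq n$. Hence $\tau_{n-1}\geq c$ and $\tau_{n-5}\geq cn^2$. As $\tau_0=1$ and $\log\tau_{k_*}\geq cn$, the concavity of $\log\tau_k$ on $[0,k_*]$ and on $[k_*,n-1]$ gives (\ref{t3}). Inequality (\ref{t4}) now holds at both ends of its range, and so it holds throughout, again by concavity.
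\end{proof}

To find the exact power of $n$ in the lower bound, we need a uniformly bounded combination of orthonormal polynomials. Let
$$
\psi_k:=\frac{p_k}{\tau_k}-\frac{p_{k-2}}{\tau_{k-2}},\qquad W:=\{k\in\mathbb{Z}\,:\,N/2\leq k\leq3N/4\}.
$$
The first identity in (\ref{identities}) below is a known formula for Tur\'an determinants (cf. \cite{DF}).

\begin{lemma}\label{psi}
If $\ell=\ell_n$ and $n$ is large, then $|\psi_k(x)|\leq C$ for all $k\in W$ and $x\in X$.
\end{lemma}
\begin{proof}
By parity, we may assume that $x\geq0$. Let $u_k:=\pm p_k(x)/\tau_k$, with a common sign chosen so that $u_n\geq0$, and put $u_N:=0$. Then
$$
xu_k=\alpha_{k+1}u_{k+1}+\alpha_ku_{k-1},\quad k=1,\dots,n,\qquad\sum_{k=0}^nu_k^2=N.
$$
The last equality holds because the square matrix $(p_k(x_i)/(\sqrt N\tau_k))$ is orthogonal. For $k=1,\dots,N$, define
$$
T_k:=\alpha_k^2(u_k^2+u_{k-1}^2)-\alpha_kxu_ku_{k-1},\qquad v_k:=\alpha_k(u_k-u_{k-1}).
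$$
We have $T_N=v_N=0$ and, by the recurrence,
\begin{equation}\label{identities}
T_k-T_{k+1}=(\alpha_k^2-\alpha_{k+1}^2)u_k^2,\qquad v_{k+1}-v_k=(x-\alpha_k-\alpha_{k+1})u_k.
\end{equation}
For $\sqrt n\leq k\leq n$, formula (\ref{diff}) gives $\alpha_k^2-\alpha_{k+1}^2\leq C/n$. Summing the first identity, we find $T_k\leq C$ for $k\geq\sqrt n$.

Let $r\leq N$ be the largest index with $2\alpha_r\geq x$. By (\ref{alpha}), $2\alpha_k\geq nh/2\geq x$ whenever $k^2\leq2n+1$, and so $r\geq\sqrt n$. If $\sqrt n\leq k\leq r$, then $|\alpha_k-x|\leq\alpha_k$ and
$$
T_k-\frac{v_k^2}2=\frac{\alpha_k^2}2(u_k^2+u_{k-1}^2)+\alpha_k(\alpha_k-x)u_ku_{k-1}\geq0.
$$
Thus $|v_k|\leq C$ for these indices.

Suppose that $r<N$. Since $2\alpha_{r+1}<x\leq2\alpha_r$, we have
$$
|x-\alpha_r-\alpha_{r+1}|\leq\alpha_r-\alpha_{r+1}\leq(\alpha_r^2-\alpha_{r+1}^2)^{1/2}\leq Cn^{-1/2}.
$$
Together with $|u_r|\leq\sqrt N$ and (\ref{identities}), this gives $|v_{r+1}|\leq C$. For $r<k\leq n$, the coefficient $x-\alpha_k-\alpha_{k+1}$ is positive. So, if $u_k\geq0$ and $v_{k+1}\leq0$, then $v_k\leq v_{k+1}\leq0$ and $u_{k-1}\geq u_k\geq0$. By downward induction from $k=n$, we get $v_{r+1}\leq\dots\leq v_N=0$.

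We have shown that $|v_k|\leq C$ for all $k\geq\sqrt n$. For $k\in W$ we have $\alpha_{k-1}\geq\alpha_k\geq c$, and therefore $|u_k-u_{k-2}|\leq C$.
\end{proof}

At the balanced length, the bound for $\|L^{-1}\|_\infty$ obtained in Section \ref{sec:4} can be replaced by a constant.

\begin{proposition}\label{inverse}
For $\ell=\ell_n$ and any Leja ordering, $\|L^{-1}\|_\infty\leq C$.
\end{proposition}
\begin{proof}
We may assume that $n$ is large. Recall that $\|d_0\|=\|d_n\|=1$. Since $\omega_{k+1}'(x_j)=(x_j-x_k)\omega_k'(x_j)$ for $j<k$, we have $\|d_{k-1}\|\leq\ell_n\|d_k\|$. This settles the case $k>n-5$. For $n^{1/4}\leq k\leq n-5$, Proposition \ref{leja} and (\ref{t4}) give $\|d_k\|\leq4nN/\tau_k\leq C$.

Let $1\leq k\leq n^{1/4}$. For $1\leq i\leq k$, put $K_i:=\max_{[a,b]}|\omega_i|$. By Markov's inequality, $|\omega_i'|\leq2k^2K_i/\ell$ on $[a,b]$. Each point of $[a,b]$ lies within $\ell/(2n)$ of a node. Hence $K_i\leq m_i+k^2K_i/n$, which implies $K_i\leq2m_i$. For $j<i$, we deduce that
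$$
m_i=|\omega_i(x_i)-\omega_i(x_j)|\leq4k^2m_i|x_i-x_j|/\ell.
$$
So the set $\{x_0,\dots,x_k\}$ has mesh ratio at most $4k^2$. It is itself in Leja order, and Proposition \ref{leja} applied to it gives $|\omega_k(x_k)|\,\|d_k\|\leq16k^2(k+1)$. Since $|\omega_k(x_k)|=m_k\geq\tau_k$, the result follows from (\ref{t3}).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Consider $n+1$ equidistant nodes on an interval of length $\ell$, including its endpoints.
\begin{enumerate}
\item[(a)] Let $\ell>0$ be fixed and, if $\ell\geq4$, let $t=\sqrt{1-16/\ell^2}$. For any Leja orderings of the nodes,
$$
\lim_{n\to\infty}\kappa_\infty(L)^{1/n}=\rho(\ell):=\begin{cases}
2e/\ell,&\ell\leq4,\\[2pt]
\frac e2(1+t)e^{-t},&4\leq\ell\leq2e,\\[2pt]
\frac\ell4(1+t)e^{-t},&\ell\geq2e.
\end{cases}
$$
For any monic bases, and in particular for the Newton bases of any orderings, $\liminf_{n\to\infty}\kappa_\infty(M)^{1/n}\geq\rho(\ell)$. The minimum of $\rho$ is $\rho_*\approx1.1581$, and it is attained only at $\ell=2e$.

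\item[(b)] For every $n\geq1$, every length and every monic basis,
$$
\kappa_\infty(M)\geq c\,\Theta_n,\qquad\Theta_n=n^{(1-t_*)/2}\rho_*^n.
$$
For the length $\ell_n=2n/(n!)^{1/n}$, we have
\begin{align*}
\kappa_\infty(L)&\leq Cn^2\Theta_n&&\text{for every Leja ordering,}\\
\kappa_\infty(L)&\leq Cn\,\Theta_n&&\text{for some ordering,}\\
\kappa_\infty(M)&\leq C\,\Theta_n&&\text{for some monic basis.}
\end{align*}

\item[(c)] For each Leja ordering, the value of $\kappa_\infty(L)$ at $\ell=\ell_n$ is at most $C$ times its value at any other length. If an ordering and a length $\ell$ jointly minimize $\kappa_\infty(L)$, then $\ell=2e+O(n^{-1}\log n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By (\ref{elln}), $\delta^{1/n}\to2e/\ell$ for fixed $\ell$. So Lemma \ref{tau} and (\ref{Phi}) give
$$
\lim_{n\to\infty}B(X)^{1/n}=\max(1,2e/\ell)\,e^{\Phi(\ell)}=\rho(\ell).
$$
Since $R=n$, both limit statements in (a) follow from Theorem \ref{general}. The derivative of $\log\rho$ is $-1/\ell$ on $(0,4)$, $(t-1)/\ell$ on $(4,2e)$ and $t/\ell$ on $(2e,\infty)$. Thus $\rho$ decreases strictly up to $2e$ and increases strictly afterwards.

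In (b) we may assume that $n$ is large, since condition numbers are at least 1 and the constants can be adjusted. By the last inequality of Proposition \ref{lower}, the lower bound will follow if we show that $\|M\|_\infty\geq c\Theta_n$ when $\ell=\ell_n$. Let $|k-k_*|\leq\sqrt n$. Then $k+2\in W$ and $\langle q_k,\psi_{k+2}\rangle=-\tau_k$. By Lemma \ref{psi} and (\ref{t2}),
$$
\frac1N\sum_{x\in X}|q_k(x)|\geq c\tau_k\geq cn^{-1/2}\Theta_n.
$$
Summing over these $k$, we see that the average of the row sums $\sum_k|q_k(x_i)|$ is at least $c\Theta_n$. The same is then true of their maximum.

Let $\ell=\ell_n$. For a Leja ordering, (\ref{norms}), Proposition \ref{leja} and Lemma \ref{tau} give $\|L\|_\infty\leq4nN\sum_k\tau_k\leq Cn^2\Theta_n$, and Proposition \ref{inverse} yields the first upper bound. The second one follows from Proposition \ref{random}, whose last factor is bounded because of $\delta=1$ and (\ref{t3}).

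For the third one, take $q_k:=\tau_k\psi_k$ if $k\in W$, and $q_k:=p_k$ otherwise. This is a monic basis. We have $|p_k|\leq\sqrt N\tau_k$ on $X$, and $|k-k_*|\geq cn$ for $k\notin W$. By Lemma \ref{psi} and (\ref{t1}),
$$
\|M\|_\infty\leq C\sum_{k\in W}\tau_k+\sqrt N\sum_{k\notin W}\tau_k\leq C\Theta_n.
$$
Suppose that $f=\sum_ky_kq_k$ satisfies $|f|\leq1$ on $X$. The numbers $\langle f,p_k\rangle/\tau_k$ have absolute value at most 1. They equal $\tau_ky_k-\tau_{k+2}y_{k+2}$ if $k+2\in W$, and $\tau_ky_k$ otherwise. Hence $|y_k|\leq N/\tau_k$ in the first case and $|y_k|\leq1/\tau_k$ in the second. By (\ref{t3}), $|y_k|\leq C$ for $k<n$, while $|y_n|=|d_nf|\leq1$. So $\|M^{-1}\|_\infty\leq C$, and (b) is proved.

Finally, let $L$ correspond to a Leja ordering and an arbitrary length. Propositions \ref{inverse} and \ref{lower} give $\kappa_\infty(L^*)\leq C\|L^*\|_\infty\leq C\kappa_\infty(L)$, which is the first assertion of (c). For the second one, let $n$ be large and write the minimizing length as $\ell=s\ell_n$. By (b), Theorem \ref{general}, (\ref{scaling}) and (\ref{t2}),
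$$
Cn\Theta_n\geq\kappa_\infty(L)\geq B(X)\geq cn^{-1/2}\Theta_n\,s^{k_*}\max(1,s^{-n}).
$$
Both $k_*$ and $n-k_*$ exceed $n/5$, so that $s^{k_*}\max(1,s^{-n})\geq e^{n|\log s|/5}$. Therefore $\log s=O(n^{-1}\log n)$, and the conclusion follows from (\ref{elln}).
\end{proof}

Let us compare $\rho(\ell)$ with the rate found in \cite{CKP} for the increasing ordering. That rate is $2e/\ell$ for $\ell\leq1$, $2e^{1/\ell}$ for $1\leq\ell\leq2$, and $\ell e^{3/\ell-1}$ for $\ell\geq2$. The two coincide for $\ell\leq1$, where no reordering can reduce the rate. For every $\ell>1$, $\rho(\ell)$ is strictly smaller. Indeed, $e/\ell<e^{1/\ell}$ for $1<\ell\leq2$, $\rho(\ell)\leq e<3$ for $2\leq\ell\leq2e$, and $\rho(\ell)\leq\ell/4<\ell/e$ for $\ell\geq2e$.

Neither of the lengths recommended earlier remains optimal after reordering, since $\rho(3)=2e/3\approx1.8122$ and $\rho(4)=e/2\approx1.3591$. Part (a) holds unchanged for the condition numbers in the other $p$-norms, which differ from $\kappa_\infty$ by factors polynomial in $n$.

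For the increasing ordering and $\ell=3$, the quotient $\kappa_\infty(L)/3^n$ converges \cite{CKP}. In contrast, part (b) shows that $\kappa_\infty(L)/\rho_*^n$ tends to infinity for every choice of orderings and lengths. The order $\Theta_n$ is exact among monic bases. Among Newton bases we have only placed the minimum between $c\Theta_n$ and $Cn\Theta_n$, and its exact power of $n$ is left open.

In practice, equidistant data on $[a,b]$ can be put in Leja order and represented in the basis $(\ell_n/(b-a))^k\omega_k$, $k=0,\dots,n$. The resulting collocation matrix is $L^*$, and its condition number is $O(n^{2.17}\rho_*^n)$.

\end{document}
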